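# Non-Dominant Types and the Average Error Exponent of Multiple-Access Channels Near the Sum Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An upper bound on the average error exponent of a two-user discrete memoryless multiple-access channel is obtained by counting codeword pairs whose joint type is not dominant. Suppose that every output distribution achieving the sum capacity has full support. At a gap $\delta\to0$ from the sum capacity, the exponent is then at most $(1+o(1))\delta^2/(2V^*)$, provided a multi-letter variance $V^*$ is positive.

We evaluate $V^*$ for binary-input channels with four linearly independent rows, and for adder channels with three, assuming that the optimal inputs are unique and have full support. For these channels the bound is exact to leading order near interior points of the sum-rate face. This covers the noiseless binary adder channel, for which the sphere packing bounds are infinite.

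A non-asymptotic form of the argument shows that every uniquely decodable code for the noiseless adder has sum rate below $1.49$ bits. The classical bound is $1.5$ bits.

## I. Introduction

For a single sender, the best exponential decay of the error probability is known at all rates close to capacity. With two senders there is an additional source of errors: the senders may happen to choose codewords that combine badly. The subject of this paper is how often this must occur.

A two-user discrete memoryless multiple-access channel (DM-MAC) is a stochastic matrix $W:\mathcal X\times\mathcal Y\to\mathcal Z$ on finite alphabets, used according to
$$W^n(\mathbf z|\mathbf x,\mathbf y)=\prod_{t=1}^nW(z_t|x_t,y_t).$$
Ahlswede [1] and Liao [2] found its capacity region. The largest sum rate in that region is
$$C=\max_{P_XP_Y}I(XY\wedge Z).\tag{1}$$

Random coding bounds on the error exponent were given by, among others, Gallager [3] and Liu and Hughes [4]. Improvements by expurgation and by linear codes appear in [5], [6]. On the converse side, Haroutunian [7] gave a sphere packing bound. Nazari, Pradhan and Anastasopoulos built the separation of the encoders into it, for the maximal error in [8] and for the average error in [9].

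The derivation in [9] first produces a bound involving the number of codeword pairs of every joint type, and then keeps only the dominant type. Much can be lost in this step. For the noiseless binary adder channel $Z=X+Y$, the sphere packing bounds of [7]–[9] are infinite throughout the interior of the capacity region. To do better, one must show that pairs of non-dominant types cannot be avoided.

More is known at a fixed error probability. Dueck [10] and Ahlswede [11] proved the strong converse, and Kosut [12] bounded the second-order term by $O(\sqrt n)$. Yavas and Tan [13] recently determined that term for a broad class of channels, including the adder channels considered here. They also found channels on which two-letter inputs improve it. Their results concern deviations of order $\sqrt n$, whereas an error exponent requires deviations of order $n$.

For the noiseless adder, our question is tied to the problem of uniquely decodable code pairs [14], [15]. Constructions reach a sum rate of about $1.318$ bits [16]. Upper bounds that improve on the Shannon region are known near its corners [17]–[19], but we know of no earlier bound on the sum rate below $1.5$ bits.

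We prove three results.

- Theorem 1 is the general upper bound. It assumes that the optimal output distributions have full support, and it applies near the sum capacity. We do not prove that it is tight for every channel.
- Theorem 2 shows that it is tight to leading order for the binary-input channels described in the abstract.
- Theorem 3 is the bound of $1.49$ bits for uniquely decodable codes.

Several of our tools are borrowed. Fixing a few code symbols is the wringing idea of [10], [11], and partitions of a codebook into sub-Gaussian cells are used in [13]. Our two decompositions of a tilted distribution are the Edwards–Sokal coupling [20] and the Gaussian decomposition used in [21]. The iteration in Theorem 1 was suggested by stochastic localization [22].

Section II contains the definitions. Section III presents the bound on the average error exponent, and Section IV treats the maximal error for the noiseless adder. The longer proofs are collected in the Appendix.

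## II. Preliminaries

Logarithms are natural, $h$ is the binary entropy function, and $a^+=\max\{a,0\}$. Output symbols that never occur are deleted from $\mathcal Z$.

**Definition 1.** An $(n,M_X,M_Y)$ code consists of codewords $\mathbf x_1,\dots,\mathbf x_{M_X}\in\mathcal X^n$, codewords $\mathbf y_1,\dots,\mathbf y_{M_Y}\in\mathcal Y^n$, and disjoint decoding sets $D_{ij}\subset\mathcal Z^n$. Its average error probability is
$$P_e=\frac1{M_XM_Y}\sum_{i,j}W^n(D_{ij}^c|\mathbf x_i,\mathbf y_j).$$
The reliability function is
$$E_{av}(R_X,R_Y)=\limsup_{n\to\infty}\ -\frac1n\log\min P_e,$$
where the minimum is over codes with $M_X\ge e^{nR_X}$ and $M_Y\ge e^{nR_Y}$. All results below also hold with $\liminf$.

**Definition 2.** A pair $(P_X,P_Y)$ attaining (1) is *optimal*. The channel has *full output support* if every optimal pair gives positive probability to every output symbol.

This holds if $W$ has no zero entries, and also if every optimal pair has full support.

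**Definition 3.** Let $X^n$ and $Y^n$ be independent inputs with output $Z^n$, and let $Q_1,\dots,Q_n$ be positive distributions on $\mathcal Z$. Put
$$\imath=\sum_{t=1}^n\log\frac{W(Z_t|X_t,Y_t)}{Q_t(Z_t)},\qquad I=I(X^nY^n\wedge Z^n).$$
This system is *$\eta$-optimal* if $I\ge n(C-\eta)$ and $\mathbb E\,\imath\le n(C+\eta)$. Let $V(\eta)$ be the infimum of $\frac1n\operatorname{Var}\imath$ over all $\eta$-optimal systems of all lengths, and define
$$V^*=\lim_{\eta\downarrow0}V(\eta).$$

The limit exists by monotonicity. Every system satisfies
$$I\le\sum_tI(X_tY_t\wedge Z_t)\le nC,\qquad \mathbb E\,\imath-I=D(P_{Z^n}\|Q_1\times\dots\times Q_n)\ge0.\tag{2}$$

## III. Main Result

We reweight the codeword pairs and outputs so as to favor those carrying little information. The reweighted distribution makes the two senders dependent, but it is still a mixture of large product subcodes. As long as these subcodes are decodable, each has variance at least about $nV^*$. This variance forces the reweighting to keep making progress until it reaches the errors.

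Throughout this section $W$ has full output support. Fix a code, and let $P_0$ be the distribution of $\omega=(i,j,\mathbf z)$ under uniform messages. Write $x_t,y_t$ for the symbols of $\mathbf x_i,\mathbf y_j$. Terms $o(1)$ refer to $n\to\infty$ with the other parameters fixed, uniformly in the code.

**Lemma 1.** There are a constant $K=K(W)\ge1$ and positive distributions $Q_1,\dots,Q_n$ such that
$$F_t=C-\log\frac{W(z_t|x_t,y_t)}{Q_t(z_t)},\qquad F=\sum_tF_t$$
satisfy $|F_t|\le K$ wherever $W>0$, and $\mathbb E_{P_0}F\ge0$. If $M_XM_Y\ge e^{n(C-\delta)}$, then for every $\epsilon>0$ the event
$$\mathcal E=\{\mathbf z\notin D_{ij}\}\cup\{F\ge(1+\epsilon)\delta n\}\tag{3}$$
satisfies $P_0(\mathcal E)\le P_e+e^{-\epsilon\delta n}$.

*Proof.* By compactness there are $q_0,c_0>0$ such that any product input whose output distribution has an entry below $q_0$ has mutual information at most $C-c_0$. Take $Q_t=P_{Z_t}$ if all entries of $P_{Z_t}$ are at least $q_0$. Otherwise take $Q_t=e^{-c_0}P_{Z_t}+(1-e^{-c_0})/|\mathcal Z|$. In both cases $Q_t$ is bounded below by a constant and $\mathbb EF_t\ge0$.

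The last claim is the information-spectrum argument of [23]. Where $F\ge(1+\epsilon)\delta n$, we have $W^n\le e^{n(C-\delta-\epsilon\delta)}\prod_tQ_t$. Sum this over the disjoint decoding sets and divide by $M_XM_Y$. ∎

We next describe the subcodes. Let $f(i)\in\{0,1\}^{n|\mathcal X|}$ have entries $\mathbf 1\{x_t=x\}$, and define $g(j)$ in the same way for the second sender. Thus $\|f(i)\|^2=\|g(j)\|^2=n$. Write $\bar f_A$ and $\bar g_B$ for averages over sets of messages. Fix a parameter $\Lambda\ge1$.

**Definition 4.** A *cell* consists of nonempty message sets $A$ and $B$, a set $S$ of positions, and output symbols $\mathbf z_S$. The codewords indexed by $A$ must agree on $S$, and so must those indexed by $B$. The symbols $\mathbf z_S$ must have positive probability given these inputs.

We identify the cell with a distribution $\nu$ of $\omega$. Under $\nu$, the messages are uniform on $A\times B$, the outputs on $S$ equal $\mathbf z_S$, and the other outputs are drawn from the channel. The *mean* and *depth* of the cell are
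$$\Phi(\nu)=\mathbb E_\nu F,\qquad \Delta(\nu)=\log\frac{M_XM_Y}{|A||B|}+|S|+\frac{2n-\|\bar f_A\|^2-\|\bar g_B\|^2}{\Lambda}.$$
The cell is *regular* if
$$\|\bar f_{A'}-\bar f_A\|^2\le\Lambda\log\frac{e|A|}{|A'|}\quad\text{for all nonempty }A'\subset A,\tag{4}$$
and the same holds for $B$ and $g$.

All three terms of the depth are nonnegative. The distribution $P_0$ is a cell of depth at most $2n/\Lambda$. For $r\ge0$ define the tilted distribution
$$\nu^r(\omega)=\frac{e^{rF(\omega)}\nu(\omega)}{\mathbb E_\nu e^{rF}}.$$

Regularity ensures that a small tilt moves $F$ only a little.

**Lemma 2.** Every cell $\nu$ is a mixture of regular cells whose average depth is at most $\Delta(\nu)$. There is $c=c(W)$ such that every regular cell satisfies
$$\nu\{|F-\Phi(\nu)|\ge u\}\le c\,e^{-u^2/(c\Lambda n)},\qquad u\ge0,\tag{5}$$
and, for each fixed $d>0$,
$$\sup_{0\le r\le d}\nu^r\{F\ge\Phi(\nu)+2c\Lambda dn\}=o(1).\tag{6}$$

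The next lemma restores the separation of the encoders after a tilt.

**Lemma 3.** There is a function $\kappa$, depending only on $W$, with $\kappa(d)\to0$ as $d\to0$ and with the following property. Fix $0<d\le1/(4K)$ and let $n$ be large. For every regular cell $\nu$ and every $r\in[0,d]$, the distribution $\nu^r$ is a mixture of cells whose average depth is at most $\Delta(\nu)+n\kappa(d)$.

**Lemma 4.** For $0<v<V^*$ there is $\beta=\beta(W,v)\in(0,\frac14)$ with the following property. Suppose $n\ge1/\beta$ and $e^{n(C-\beta)}\le M_XM_Y\le e^{n(C+1)}$. Let $\mu$ be a mixture of cells of average depth at most $2\beta n$, with $\mathbb E_\mu F\ge-\beta n$ and $\mu\{\mathbf z\notin D_{ij}\}\le\beta$. Then $\operatorname{Var}_\mu F\ge vn$.

Lemmas 2–4 are proved in Appendix A.1. Applying them repeatedly gives the general bound.

**Theorem 1.** Let $W$ be a DM-MAC with full output support, and let $0<V<V^*$. There is $\delta_0>0$ such that, for each $\delta\in(0,\delta_0]$ and all sufficiently large $n$, every code with $M_XM_Y\ge e^{n(C-\delta)}$ has
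$$P_e\ge\exp\Big(-\frac{n\delta^2}{2V}\Big).$$
In particular, $E_{av}(R_X,R_Y)\le\delta^2/(2V)$ whenever $\delta=C-R_X-R_Y\in(0,\delta_0]$.

*Proof.* See Appendix A.2. ∎

We now evaluate $V^*$ for a class of channels. An *adder channel* has inputs $\pm1$ and satisfies $W(\cdot|1,-1)=W(\cdot|-1,1)$.

**Theorem 2.** Let $\mathcal X=\mathcal Y=\{-1,1\}$. Suppose that either the four rows of $W$ are linearly independent, or $W$ is an adder channel with three linearly independent rows. Suppose also that the optimal pair is unique and has full support. Let $Q$ be its output distribution, and put
$$V_1=\operatorname{Var}\Big[\log\frac{W(Z|X,Y)}{Q(Z)}\Big].$$
Then $V^*=V_1$.

If $V_1>0$, let $R^0_X+R^0_Y=C$, with $R_X^0<I(X\wedge Z|Y)$ and $R_Y^0<I(Y\wedge Z|X)$ under the optimal pair. As $(R_X,R_Y)\to(R_X^0,R_Y^0)$ with $\delta=C-R_X-R_Y>0$,
$$E_{av}(R_X,R_Y)=(1+o(1))\frac{\delta^2}{2V_1}.$$

*Proof.* See Appendix A.3. ∎

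For the noiseless adder, the uniform pair is the only optimal pair, as checked in Appendix A.4. Here $C=\frac32\log2$ and $V_1=\frac14(\log2)^2$. Near every interior point of the sum-rate face we therefore have
$$E_{av}(R_X,R_Y)=(1+o(1))\frac{2\delta^2}{(\log2)^2}.$$

*Remark.* For this channel, Theorem 2 cannot be sharpened to an identity with the random coding exponent of independent uniform symbols. On blocks of two symbols, use the input distributions $\frac14(1+ax_1x_2)$ and $\frac14(1-ay_1y_2)$. The output distribution is
$$P(z_1,z_2)=Q(z_1)Q(z_2)(1-a^2s_1s_2),$$
where $s_t=x_ty_t$ is a function of $z_t$. For $\rho>0$, the derivative of $\sum P^{1+\rho}$ with respect to $a^2$ at zero is
$$-(1+\rho)\big(2\cdot4^{-1-\rho}-2^{-1-\rho}\big)^2<0.$$
Hence a small $a$ strictly increases Gallager's sum-rate exponent.

## IV. A Bound for the Maximal Error

On the noiseless adder, a code has maximal error probability below one only if it is *uniquely decodable*, meaning that all sums $\mathbf x_i+\mathbf y_j$ are distinct. Theorems 1 and 2 already keep the sum rate of such codes away from $1.5$ bits. For these codes a single tilt suffices, and it gives an explicit constant.

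The role of $V^*$ is played by the following inequality. It is a quantitative form of the theorem of Ahlswede, El Gamal and Pang [24] that two binary codes at constant distance from each other have sum rate at most one bit.

**Lemma 5.** Let $X$ and $Y$ be independent random vectors in $\{-1,1\}^n$, and put $q=\log4$. Then
$$\frac1n\operatorname{Var}\langle X,Y\rangle\ge\left[\Big(\frac{H(X)+H(Y)}{n\log2}-1\Big)^+\right]^q.$$

*Proof.* Read $X$ forward and $Y$ backward. Put
$$\xi_t=X_t-\mathbb E[X_t|X_{<t}],\qquad\zeta_t=Y_t-\mathbb E[Y_t|Y_{>t}],$$
and let $v_t=\mathbb E\xi_t^2$ and $w_t=\mathbb E\zeta_t^2$. The products $\xi_t\zeta_t$ are centered and orthogonal, with squared norms $v_tw_t$.

We have $\mathbb E[X_s\xi_t]=0$ for $s<t$ and $\mathbb E[Y_s\zeta_t]=0$ for $s>t$. Therefore $\mathbb E[\langle X,Y\rangle\xi_t\zeta_t]=v_tw_t$, and Bessel's inequality gives $\operatorname{Var}\langle X,Y\rangle\ge\sum_tv_tw_t$.

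Let $h_t=H(X_t|X_{<t})/\log2$ and $h_t'=H(Y_t|Y_{>t})/\log2$. Topsøe's inequality [25] states that $h(p)/\log2\le(4p(1-p))^{1/q}$. By concavity it gives $h_t\le v_t^{1/q}$ and $h'_t\le w_t^{1/q}$. Since $h_t,h_t'\in[0,1]$,
$$h_t+h_t'-1\le h_th_t'\le(v_tw_t)^{1/q}.$$
Average over $t$, using the convexity of $u\mapsto(u^+)^q$. ∎

**Theorem 3.** For every $n\ge1$, every uniquely decodable code for the noiseless binary adder channel has
$$M_XM_Y<2^{1.49n}.$$

*Proof.* See Appendix A.4. ∎

The constant has not been optimized. The expurgation argument of [9, Lemma 5] turns the theorem into an explicit bound on the average error exponent. Suppose $M_X\le M_Y$ and $P_e<1/(2M_X)$. Then fewer than half of the second sender's codewords occur in a wrongly decoded pair, and deleting them leaves a uniquely decodable code. Consequently
$$E_{av}(R_X,R_Y)\le\min\{R_X,R_Y\}\quad\text{whenever }R_X+R_Y>1.49\log2.$$

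## V. Appendix

### Appendix A.1

**Proof of Lemma 2.** Choose a partition of $A$ that maximizes the average of $\log|A_1|+\|\bar f_{A_1}\|^2/\Lambda$ over its parts $A_1$, weighted by size. Splitting off a subset $A'\subset A_1$ of relative size $p<1$ changes the value of that part by
$$\frac p{1-p}\cdot\frac{\|\bar f_{A'}-\bar f_{A_1}\|^2}\Lambda-h(p).$$
This change cannot be positive. Since $h(p)\le p\log(e/p)$, each part satisfies (4). Partition $B$ in the same way. Comparison with the trivial partitions shows that the average depth has not increased.

Now let $\nu$ be regular. For a unit vector $w$, apply (4) to the set on which $\langle w,f-\bar f_A\rangle\ge u$. This gives
$$\nu\{\langle w,f-\bar f_A\rangle\ge u\}\le e^{1-u^2/\Lambda},\tag{7}$$
and likewise for $g$.

Up to an additive constant, $\mathbb E_\nu[F|i,j]=\langle f(i),\Gamma g(j)\rangle$. Here $\Gamma$ is block diagonal, with one block for each position and entries bounded by $K$. Thus
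$$F-\Phi(\nu)=\big(F-\mathbb E_\nu[F|i,j]\big)+\langle f-\bar f_A,\Gamma g\rangle+\langle\Gamma^T\bar f_A,g-\bar g_B\rangle.$$
Bound the first term by Hoeffding's inequality, given $(i,j)$. Bound the second by (7), given $j$, using $\|\Gamma g\|^2\le K^2|\mathcal X|n$. Bound the third in the same way. This proves (5).

By Jensen's inequality, $\nu^r\le e^{r(F-\Phi(\nu))}\nu$. For $u\ge2c\Lambda dn$, (5) therefore gives
$$\nu^r\{u\le F-\Phi(\nu)<u+1\}\le c\,e^{d(u+1)-2du}.$$
Summing over unit intervals proves (6). ∎

**Proof of Lemma 3.** Draw $\omega$ from $\nu^r$. Given $\omega$, mark each position $t\notin S$ independently with probability $1-e^{-r(F_t+K)}$, which is at most $2Kd$. Reveal the marked positions and the symbols $(x_t,y_t,z_t)$ there.

At an unmarked position, the factor $e^{-r(F_t+K)}$ cancels the tilt. At a marked position, or a position in $S$, the value of $F_t$ is known. The posterior of $\omega$ is therefore $\nu$ conditioned on the revealed symbols. This is a cell $(A',B',S',\mathbf z_{S'})$, and $\nu^r$ is the average of these cells. It remains to bound the three terms of the depth.

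First, $\mathbb E|S'|\le|S|+2Kdn$.

Second, $\nu^r\le e^{2Kdn}\nu$, so the messages have entropy at least $\log|A||B|-2Kdn$ under $\nu^r$. Subtracting the entropy of the revealed data gives
$$\mathbb E\log|A'||B'|\ge\log|A||B|-2Kdn-n\big[h(2Kd)+2Kd\log(|\mathcal X||\mathcal Y||\mathcal Z|)\big].$$

Third, apply (7) with $u^2=3K\Lambda dn$. The event in (7) then has $\nu^r$-probability at most $e^{1-Kdn}$. Hence $\|\mathbb E_{\nu^r}f-\bar f_A\|\le2\sqrt{K\Lambda dn}$ for large $n$. It follows that
$$\mathbb E\|\bar f_{A'}\|^2\ge\|\mathbb E_{\nu^r}f\|^2\ge\|\bar f_A\|^2-4n\sqrt{K\Lambda d},$$
and likewise for $g$. Since $\Lambda\ge1$, we may take
$$\kappa(d)=h(2Kd)+2Kd\big(2+\log(|\mathcal X||\mathcal Y||\mathcal Z|)\big)+8\sqrt{Kd}.\qquad∎$$

**Proof of Lemma 4.** On its $n'=n-|S|$ free positions, each cell $\nu$ of the mixture defines a system as in Definition 3. Let $I_\nu$ be its mutual information and $\imath_\nu$ its information density. Then $\operatorname{Var}_\nu F=\operatorname{Var}\imath_\nu$. Fano's inequality and the definition of $F$ give
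$$I_\nu\ge\log|A||B|-n(C+1)\,\nu\{\mathbf z\notin D_{ij}\}-\log2,$$
$$\mathbb E\,\imath_\nu\le nC-\Phi(\nu)+K|S|.$$
Consider the quantity
$$(nC-I_\nu)+(\mathbb E\,\imath_\nu-I_\nu)+|S|.$$
Its three terms are nonnegative by (2). By the hypotheses, its average over the mixture is at most $c_1\beta n$, where $c_1$ depends only on $W$. By Markov's inequality it is at most $\sqrt\beta\,n$ with probability at least $1-c_1\sqrt\beta$.

For such a cell, $n'\ge(1-\sqrt\beta)n$ and the system is $2\sqrt\beta$-optimal. The law of total variance gives
$$\operatorname{Var}_\mu F\ge(1-c_1\sqrt\beta)(1-\sqrt\beta)\,V(2\sqrt\beta)\,n.$$
This is at least $vn$ when $\beta$ is small enough. ∎

### Appendix A.2

**Constants.** Choose $v\in(V,V^*)$ and take $\beta$ from Lemma 4. Choose $\epsilon\in(0,\frac13]$ with $(1+9\epsilon)^2V<v$. Put $\Lambda=16/(\beta\epsilon)$, and fix an integer
$$J\ge\max\{2/\epsilon,\ 4c\Lambda/(\epsilon v)\}.$$
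For a given $\delta$, set $d=(1+3\epsilon)\delta/(Jv)$. Then
$$d\le\epsilon\delta/v,\qquad 2c\Lambda d\le\epsilon\delta.\tag{8}$$
Take $\delta_0$ so small that, for all $\delta\le\delta_0$,
$$\delta\le\min\{\beta,2V\epsilon\},\qquad d\le1/(4K),\qquad J\kappa(d)\le\beta\epsilon/8.$$

Fix such a $\delta$, let $n$ be large, and suppose that a code with $M_XM_Y\ge e^{n(C-\delta)}$ has $P_e<e^{-n\delta^2/(2V)}$. Fano's inequality gives $M_XM_Y\le e^{n(C+1)}$. By Lemma 1, the event $\mathcal E$ in (3) satisfies
$$P_0(\mathcal E)\le2e^{-n\delta^2/(2V)}.\tag{9}$$

**A random sequence of cells.** By Lemma 2, draw a regular cell $\nu_0$ with $\mathbb E\nu_0=P_0$. Given $\nu_k$, decompose $\nu_k^d$ by Lemma 3 and then by Lemma 2, and draw a regular cell $\nu_{k+1}$ from the resulting mixture. The conditional expectation of $\nu_{k+1}$ given the past is $\nu_k^d$.

Write $\Phi_k=\Phi(\nu_k)$, $\Delta_k=\Delta(\nu_k)$ and $\Theta_k=\mathbb E_{\nu_k}e^{dF}$. Note that $\Theta_k\ge e^{d\Phi_k}$. For every $\omega$,
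$$N_k(\omega)=\nu_k(\omega)\,e^{-kdF(\omega)}\prod_{l<k}\Theta_l\tag{10}$$
is a martingale with mean $P_0(\omega)$.

Let $\tau$ be the first $k$ at which at least one of the following holds:

- (a) $\Phi_k<(kdv-\epsilon\delta)n$;
- (b) $\Delta_k>\beta n$;
- (c) $\Phi_k>(1+3\epsilon)\delta n$;
- (d) $\nu_k^r(\mathcal E)>\beta$ for some $r\in[0,d]$.

If $k<\tau$, then $\nu_k\{F\ge(1+\epsilon)\delta n\}\le\beta$. By (5),
$$\Phi_k\le(1+\epsilon)\delta n+o(n).\tag{11}$$
At $k=J$, this inequality implies (a). Hence $\tau\le J$.

For $k<\tau$ and $r\in[0,d]$, Lemma 4 applies to $\nu_k^r$. The depth condition follows from Lemma 3, and the error condition holds because (d) fails. The condition on the mean holds because tilting increases the mean and (a) fails. Since $\frac{d}{dr}\mathbb E_{\nu_k^r}F=\operatorname{Var}_{\nu_k^r}F$, we obtain
$$\mathbb E[\Phi_{k+1}\mid\nu_0,\dots,\nu_k]\ge\Phi_k+dvn\qquad(k<\tau).\tag{12}$$

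**Why the sequence stops.** We show that, with probability bounded away from zero, (d) is the only condition holding at time $\tau$.

For $k<\tau$, (6), (8) and (11) show that $F\le(1+2\epsilon)\delta n+o(n)$ with $\nu_k^d$-probability $1-o(1)$. The same holds under $P_0$, by (9). Since $F\le Kn$ and $J$ is fixed, Jensen's inequality at each step gives
$$\mathbb E\big(\Phi_\tau-(1+2\epsilon)\delta n\big)^+=o(n).\tag{13}$$
In particular, (c) holds at time $\tau$ with probability $o(1)$.

Let $p$ be the probability that (a) holds at time $\tau$. By (12), optional stopping and (13),
$$0\le\mathbb E\Phi_0\le\mathbb E[\Phi_\tau-\tau dvn]\le-p\,\epsilon\delta n+(1-p)(1+2\epsilon)\delta n+o(n).$$
Thus $1-p\ge\epsilon/2-o(1)$.

For $k\le J$, the sequence $\Delta_k+(J-k)n\kappa(d)$ is a nonnegative supermartingale. Its initial mean is at most $2n/\Lambda+Jn\kappa(d)\le\beta\epsilon n/4$. So (b) holds at time $\tau$ with probability at most $\epsilon/4$.

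Altogether, with probability at least $\epsilon/5$, condition (d) holds at time $\tau$ and (a), (b), (c) all fail.

**Undoing the tilts.** On this event take $r$ as in (d). By (6) and (8),
$$\nu_\tau^r\big(\mathcal E\cap\{F\le(1+4\epsilon)\delta n\}\big)\ge\beta/2.$$
Because (a) has never held, we also have
$$\nu_\tau\ge e^{-d\epsilon\delta n}e^{-rF}\nu_\tau^r,\qquad \Theta_l\ge e^{d(ldv-\epsilon\delta)n}.$$
Put $U=(1+5\epsilon)\delta$. Substituting in (10) gives
$$\sum_{\omega\in\mathcal E}N_\tau(\omega)\ge\frac\beta2\exp\Big\{-n\Big[dU+\sum_{l<\tau}d(U-ldv)\Big]\Big\}.$$
Compare the sum with an integral and use (8). The bracket is at most
$$\frac{U^2}{2v}+2dU\le\frac{(1+9\epsilon)^2\delta^2}{2v}.$$
Optional stopping in (10) now yields
$$P_0(\mathcal E)\ge\frac{\beta\epsilon}{10}\exp\Big\{-n\frac{(1+9\epsilon)^2\delta^2}{2v}\Big\}.$$
Since $(1+9\epsilon)^2V<v$, this contradicts (9) for large $n$. ∎

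### Appendix A.3

The channel has full output support. The optimal pair, with $n=1$ and $Q_1=Q$, shows that $V^*\le V_1$.

For the reverse inequality, consider $\eta$-optimal systems with $\eta\to0$. In this subsection, $o(n)$ means $n$ times a quantity that vanishes with $\eta$. Constants implied by $O(\cdot)$ depend only on $W$.

Let $a_X,a_Y$ be the means of the optimal inputs and $\sigma_X^2,\sigma_Y^2$ their variances. For an adder channel, uniqueness and symmetry give $a_X=a_Y$. Write $X,Y$ for the input vectors and $\Sigma_X,\Sigma_Y$ for their covariance matrices.

By (2), the average of $C-I(X_tY_t\wedge Z_t)$ is at most $\eta$, and $\sum_tD(P_{Z_t}\|Q_t)\le2\eta n$. Uniqueness and compactness imply that, outside $o(n)$ positions, the two input marginals and $Q_t$ are within $o(1)$ of their optimal values. Moreover,
$$D(P_{Z^n}\|Q^n)=\sum_tI(X_tY_t\wedge Z_t)-I+\sum_tD(P_{Z_t}\|Q)=o(n).\tag{14}$$

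**A covariance estimate.** For a set $S$ of positions and $t\notin S$, define $\epsilon_t>0$ by
$$\epsilon_t^2=\eta+\mathbb E\,D(P_{Z_t|Z_S}\|Q).$$
The chain rule, convexity and (14) give $\sum_{t\notin S}\epsilon_t^2=o(n)$, uniformly in $S$.

Let $k$ be a real vector supported on $S$ with $\|k\|\le1$, and put $L(k)=1+k^T(\Sigma_X+\Sigma_Y)k$. We claim that
$$|\operatorname{Cov}(X_t,\langle k,X\rangle)|=O\big(\epsilon_t^{1/4}\sqrt{L(k)}\big).\tag{15}$$
For $\epsilon_t>1$ this follows from the Cauchy–Schwarz inequality, so assume $\epsilon_t\le1$.

By linear independence of the rows, there is a linear map $\mathcal L$ satisfying
$$\mathbb E[(\mathcal L\varphi)(Z)|x,y]=\varphi(x,y).$$
It is defined on all functions $\varphi$ in the first case of the theorem, and on all functions of $x+y$ in the second. In both cases we may set
$$u_1=\mathcal L(x+y-a_X-a_Y),\qquad u_2=\mathcal L\big((x-a_X)(y-a_Y)\big),$$
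$$\chi_\theta=1+\mathcal L\big(e^{\mathrm i\theta(x+y)}-1\big).$$
The functions $u_1,u_2$ have mean zero under $Q$. Given the inputs, $\chi_\theta(Z)$ has mean $e^{\mathrm i\theta(x+y)}$ and variance $O(\theta^2)$.

Put $\alpha=\epsilon_t^{1/4}L(k)^{-1/2}k$ and $\chi=\prod_{s\in S}\chi_{\alpha_s}(Z_s)$. Since $\|\alpha\|\le1$, we have $\mathbb E|\chi|^2=O(1)$. Conditioning on $Z_S$, and using the Cauchy–Schwarz and Pinsker inequalities, we get
$$|\mathbb E[u_1(Z_t)\chi]|+|\mathbb E[u_2(Z_t)\chi]|=O(\epsilon_t).\tag{16}$$
Define
$$\varphi_X=\mathbb Ee^{\mathrm i\langle\alpha,X-\mathbb EX\rangle},\qquad p_X=\mathbb E\big[(X_t-a_X)e^{\mathrm i\langle\alpha,X-\mathbb EX\rangle}\big],$$
and define $\varphi_Y,p_Y$ similarly. Because $X$ and $Y$ are independent, (16) says that
$$|p_X\varphi_Y+p_Y\varphi_X|+|p_Xp_Y|=O(\epsilon_t).$$
Consequently,
$$(p_X\varphi_Y)^2=p_X\varphi_Y(p_X\varphi_Y+p_Y\varphi_X)-p_Xp_Y\varphi_X\varphi_Y=O(\epsilon_t).$$
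Also $|\varphi_Y|\ge1-\frac12\alpha^T\Sigma_Y\alpha\ge\frac12$, so $|p_X|=O(\epsilon_t^{1/2})$. Finally, $|\sin u-u|\le u^2/2$ gives
$$|\operatorname{Im}p_X-\operatorname{Cov}(X_t,\langle\alpha,X\rangle)|\le\alpha^T\Sigma_X\alpha\le\epsilon_t^{1/2}.$$
Dividing by $\epsilon_t^{1/4}L(k)^{-1/2}$ proves (15).

**The spectra of $\Sigma_X$ and $\Sigma_Y$.** Let $\Pi$ be the orthogonal projection onto the eigenvectors of $\Sigma_X$ with eigenvalue below $\sigma_X^2$. Let $\Pi_0$ be $\Pi$ with its diagonal set to zero. Its operator norm is at most one.

Choose $S$ uniformly among all sets of positions, and let $k_t$ be row $t$ of $\Pi_0$ restricted to $S$. With $\Sigma=\Sigma_X+\Sigma_Y$,
$$\mathbb E_S\sum_tk_t^T\Sigma k_t=\frac14\operatorname{tr}(\Pi_0\Sigma\Pi_0)+\frac14\sum_{t,s}(\Pi_0)_{ts}^2\Sigma_{ss}\le n.$$
Hence (15) and Hölder's inequality give
$$\operatorname{tr}(\Pi_0\Sigma_X)=4\,\mathbb E_S\sum_{t\notin S}\operatorname{Cov}(X_t,\langle k_t,X\rangle)=o(n).$$
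The diagonal entries of $\Sigma_X$ differ from $\sigma_X^2$ by $o(n)$ in total. Therefore
$$\operatorname{tr}\big[\Pi(\sigma_X^2\mathrm{Id}-\Sigma_X)\big]=o(n).$$
It follows that all but $o(n)$ eigenvalues of $\Sigma_X$ are at least $\sigma_X^2-o(1)$. The same argument applies to $\Sigma_Y$.

**The variance.** Write $D(W(\cdot|x,y)\|Q_t)$ as $b_txy$ plus an affine function of $(x,y)$, and let $\mathsf B=\operatorname{diag}(b_t)$. The centered bilinear part is orthogonal to all functions of $X$ alone or of $Y$ alone. Hence
$$\operatorname{Var}\imath\ge\sum_t\mathbb E\operatorname{Var}\Big[\log\frac{W(Z_t|X_t,Y_t)}{Q_t(Z_t)}\,\Big|\,X_t,Y_t\Big]+\big\|\Sigma_X^{1/2}\mathsf B\,\Sigma_Y^{1/2}\big\|_F^2.\tag{17}$$

Let $V_0$ and $b$ be the expected conditional variance and the bilinear coefficient at the optimum. The first term of (17) is at least $nV_0-o(n)$.

In the second term, the three matrix factors multiply lengths by at least $\sigma_X-o(1)$, $|b|-o(1)$ and $\sigma_Y-o(1)$ respectively, each on a subspace of codimension $o(n)$. Their product therefore has $n-o(n)$ singular values of size at least $|b|\sigma_X\sigma_Y-o(1)$. We conclude that
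$$V^*\ge V_0+b^2\sigma_X^2\sigma_Y^2.$$

At an optimal pair of full support, the first-order conditions for (1) say that $D(W(\cdot|X,Y)\|Q)$ has conditional mean $C$ given either input. Hence
$$D(W(\cdot|x,y)\|Q)=C+b(x-a_X)(y-a_Y).$$
Thus $V_1=V_0+b^2\sigma_X^2\sigma_Y^2$, and $V^*=V_1$.

**The exponent.** The upper bound now follows from Theorem 1. For the lower bound, apply Gallager's random coding theorem [3] with the optimal pair. It gives the minimum of three exponents.

Two of these stay bounded away from zero, because $R_X^0<I(X\wedge Z|Y)$ and $R_Y^0<I(Y\wedge Z|X)$. The third is $\max_{0\le\rho\le1}[E_0(\rho)-\rho(R_X+R_Y)]$, where
$$E_0(\rho)=-\log\sum_z\Big(\sum_{x,y}P_X(x)P_Y(y)W(z|x,y)^{\frac1{1+\rho}}\Big)^{1+\rho}=\rho C-\frac{\rho^2V_1}2+O(\rho^3).$$
Taking $\rho=\delta/V_1$ gives $\delta^2/(2V_1)-O(\delta^3)$. ∎

### Appendix A.4

Put
$$\lambda=\tfrac12\log2,\qquad\delta=0.01\log2,\qquad\gamma=\frac\delta{1-\lambda}<0.0107.$$

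We begin with two single-letter bounds. For any pair of signs $X,Y$ with $\mathbb E[XY]=-m$,
$$H(X+Y)\le h\Big(\frac{1-m}2\Big)+\frac{1-m}2\log2\le\frac32\log2-\lambda m-\frac{m^2}2.\tag{18}$$
If the signs are independent with means $a$ and $b$, then
$$H(X+Y)\le\tfrac32\log2-(1-\lambda)(ab)^+.\tag{19}$$

For $ab\le0$, (19) follows from (18). Suppose $ab=u>0$. The signs agree with probability $(1+u)/2$, and their common value then has mean $(a+b)/(1+u)$. So the entropy is largest at $a=b=\sqrt u$, where it equals
$$2h\Big(\frac{1+\sqrt u}2\Big)-\lambda(1-u)\le\frac32\log2-(1-\lambda)u.$$
Equality $H(X+Y)=\frac32\log2$ requires $ab=0$ and then $a+b=0$. This also proves that the uniform pair is the only optimal pair.

Suppose now that a uniquely decodable code has $M_XM_Y\ge2^{1.49n}$. Let $\mu_s$ be the distribution on its codeword pairs $(X,Y)$ that is proportional to $e^{-s\langle X,Y\rangle}$. Define
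$$\psi(s)=\frac1n\log\mathbb E_{\mu_0}e^{-s\langle X,Y\rangle},\qquad m(s)=\psi'(s)=-\frac1n\mathbb E_{\mu_s}\langle X,Y\rangle.$$
Then
$$\frac1nH(\mu_s)\ge1.49\log2-s\,m(s)+\psi(s).\tag{20}$$

Unique decodability gives $H(\mu_s)=H(X+Y)\le\sum_tH(X_t+Y_t)$. At $s=0$, (19) and (20) imply $m(0)\ge-\gamma$. By convexity, $\psi(s)\ge-\gamma s$ for $s\ge0$. For general $s$, (18) and (20) imply
$$\psi(s)+(\lambda-s)m(s)+\tfrac12m(s)^2\le\delta.\tag{21}$$

Let $0\le s\le0.28$. Then (21) gives $(\lambda-s)m(s)+\frac12m(s)^2<0.01$. The left side would exceed $0.0116$ if $m(s)\ge0.1$. Hence $m(s)<0.1$.

Under $\mu_s$, observe
$$G=\sqrt s\,(X-Y)+N,$$
where $N$ is an independent standard Gaussian vector. The Gaussian likelihood contributes a factor $e^{s\langle X,Y\rangle}$, which cancels the tilt. So $X$ and $Y$ are conditionally independent given $G$. Also,
$$I(XY\wedge G)\le\frac s2\,\mathbb E\|X-Y\|^2=ns(1+m(s)).$$
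Combining this with (20),
$$\frac{H(X|G)+H(Y|G)}{n\log2}\ge1.49-\frac{s(1+2m(s)+\gamma)}{\log2}\ge1.49-1.75s.$$
Apply Lemma 5 conditionally on $G$, followed by Jensen's inequality:
$$\psi''(s)=\frac1n\operatorname{Var}_{\mu_s}\langle X,Y\rangle\ge(0.49-1.75s)^q,\qquad0\le s\le0.28.$$
Since $\psi''\ge0$ everywhere, integrating twice gives
$$\psi(\lambda)+\lambda\gamma\ge\int_0^{0.28}(\lambda-s)(0.49-1.75s)^q\,ds=0.49^q\left[\frac{0.28\lambda}{q+1}-\frac{0.28^2}{(q+1)(q+2)}\right].$$
The right side exceeds $0.371\times0.0309>0.0114$. But (21) at $s=\lambda$ gives
$$\psi(\lambda)+\lambda\gamma\le\delta+\lambda\gamma=\gamma<0.0107,$$
a contradiction. ∎
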